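\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hc}{\boxdot}
\newcommand{\li}[1]{{{#1}^*}^{-1}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Distributions of sums of noncommuting semibounded observables, with applications to Kolmogorov's problem on quantiles}
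\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A_1,\dots,A_n$ be self-adjoint operators, not necessarily commuting. Each has its spectrum in a given interval bounded from below, and each has a given distribution, with finite mean, in a common state. Assume that at least two of the intervals are unbounded, or else that all are bounded and each pair (distribution, interval) occurs at least twice. We describe all possible distributions of $A_1+\dots+A_n$, up to weak closure in the first case. Apart from additivity of the mean, the only constraint is a matrix form of Minkowski's inequality with exponent $-1$. Its scalar case is a H\"older convolution inequality for Boolean cumulant generating functions. The scalar case does not characterize the distributions in general, but it does determine their extreme quantiles. Under the same assumptions, this gives exact upper and lower bounds on every quantile of the sum, for every $n\ge2$, in terms of inverse Legendre--Fenchel transforms.
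\end{abstract}

\section{Distributions of sums of noncommuting semibounded observables}

Call a pair $(\mu,J)$ a \emph{marginal} if $J=[a,b]\cap\R$ with $-\infty<a<b\le\infty$ and $\mu$ is a probability measure on $J$ with a finite mean $m$. Fix marginals $(\mu_1,J_1),\dots,(\mu_n,J_n)$, with the corresponding numbers $a_j,b_j,m_j$. Put
\[
J_0:=J_1+\dots+J_n,\qquad a_0:=a_1+\dots+a_n,\qquad m_0:=m_1+\dots+m_n.
\]

Hilbert spaces will be complex, with inner products linear in the second argument. If a self-adjoint operator (an observable) $A$ is bounded from below, write $A[\xi,\eta]$ for its closed form, $D[A]$ for the domain of that form, and $A[\xi]:=A[\xi,\xi]$. The \emph{distribution} of $A$ in a unit vector $\psi$ is its spectral measure at $\psi$. This distribution has a finite mean if and only if $\psi\in D[A]$.

A \emph{realization} consists of a unit vector $\psi$ and self-adjoint operators $A_1,\dots,A_n$ in some Hilbert space such that
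\begin{itemize}
\item $A_j$ has its spectrum in $J_j$ and has distribution $\mu_j$ in $\psi$, for each $j$;
\item $\bigcap_jD[A_j]$ is dense (which is automatic for bounded operators).
\end{itemize}
Then $S:=A_1+\dots+A_n$ is defined as the form sum, with $D[S]=\bigcap_jD[A_j]$. Let $\cS$ be the set of the distributions of $S$ in $\psi$ over all realizations, and let $\overline\cS$ be its weak closure. Density operators in place of unit vectors give the same set, by purification. Ordinary random variables correspond to multiplication operators and $\psi=1$. The question is what the separate distributions of the $A_j$'s say about their sum when they need not commute.

Write $\succeq$ and $\succ$ for the usual order on Hermitian matrices. Say that a pair $(\Lambda,Y)$ of Hermitian $k\times k$ matrices is \emph{positive on} $J$ if $\Lambda+xY\succ0$ for all $x\in J$. In that case $(\Lambda+xY)^{-1}$ is bounded on $J$, and one can form the harmonic mean
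\[
H_\mu(\Lambda,Y):=\Big(\int(\Lambda+xY)^{-1}\mu(\mathrm dx)\Big)^{-1}.
\]
Let $\cN$ be the set of all probability measures $\nu$ on $J_0$ with mean $m_0$ such that
\begin{equation}\label{eq:mink}
H_\nu(\Lambda_1+\dots+\Lambda_n,\,Y)\succeq H_{\mu_1}(\Lambda_1,Y)+\dots+H_{\mu_n}(\Lambda_n,Y)
\end{equation}
for all $k\ge1$ and all $k\times k$ pairs $(\Lambda_j,Y)$ positive on the respective $J_j$. For $k=1$ this has the form of Minkowski's inequality with exponent $-1$.

Consider the following two conditions:
\begin{enumerate}
\item[(U)] at least two of the intervals $J_1,\dots,J_n$ are unbounded;
\item[(R)] all the intervals are bounded, and each marginal in the list $(\mu_1,J_1),\dots,(\mu_n,J_n)$ occurs there at least twice.
\end{enumerate}
Condition (U) puts no further restriction on the $\mu_j$'s. Our main result says that, under either condition, \eqref{eq:mink} is a complete system of constraints.

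\begin{theorem}\label{th:1}
One always has $\overline\cS\subseteq\cN$. Under \emph{(U)}, $\overline\cS=\cN$. Under \emph{(R)}, $\cS=\cN$.
\end{theorem}

The basic case is that of nonnegative observables: $n\ge2$ and $J_1=\dots=J_n=[0,\infty)$. There $Y\succeq0$, and by approximation and congruence one may take $Y$ to be the identity $I$. With $F_\mu(w):=1/\int(w+x)^{-1}\mu(\mathrm dx)$, a distribution $\nu$ on $[0,\infty)$ therefore lies in $\overline\cS$ if and only if it has mean $m_0$ and
\[
F_\nu(W_1+\dots+W_n)\succeq F_{\mu_1}(W_1)+\dots+F_{\mu_n}(W_n)\quad\text{for all matrices }W_j\succ0.
\]
Numbers $W_j$ do not suffice here; see Proposition~\ref{prop:scalar}. If no bounds on the spectra are imposed, then for nondegenerate compactly supported $\mu_j$'s only the mean and the variance are constrained; see Proposition~\ref{prop:free}.

Some condition such as (U) or (R) is needed. Let $n=2$, and let $\mu_1,\mu_2$ have finite standard deviations $\sigma_1\ne\sigma_2$. Every $\nu\in\cS$ has standard deviation at least $|\sigma_1-\sigma_2|$, whereas $\delta_{m_0}\in\cN$ by Lemma~\ref{lem:N}. So $\overline\cS\ne\cN$ if $J_1$ and $J_2$ are bounded. The same example shows that the closure cannot be omitted under (U).

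The proof of Theorem~\ref{th:1} has two main steps: a matrix with distribution $\nu$ is split into $n$ matrices, and these are then extended to operators with the right distributions. To describe the pieces, fix a unit vector $\psi\in\C^k$ and a marginal $(\mu,J)$. Put
\[
\ell_0(x):=x-a,\qquad
\ell_1(x):=\begin{cases}b-x&\text{if }b<\infty,\\ 1&\text{if }b=\infty.\end{cases}
\]
For an affine function $\ell(x)=\alpha+\beta x$, write $\ell(N,B):=\alpha N+\beta B$. Let $\cM(\mu,J)$ be the set of all pairs $(N,B)$ of Hermitian $k\times k$ matrices for which some $u\in L^2(\mu;\C^k)$ satisfies
\begin{equation}\label{eq:M}
\int u\dd\mu=\psi\quad\text{and}\quad\int\ell_i\,uu^*\dd\mu\preceq\ell_i(N,B)\quad\text{for }i=0,1.
\end{equation}
Let also
\[
\cC(\mu,J):=\{B\colon (I,B)\in\cM(\mu,J),\ \psi^*B\psi=m\}.
\]
For the marginal $(\mu_j,J_j)$, denote these sets by $\cM_j$ and $\cC_j$. By Lemmas~\ref{lem:M} and~\ref{lem:dil}, $\cC_j$ is a closed convex set. Its members are compressions to $\C^k$ of observables with distribution $\mu_j$, or limits of such compressions.

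\begin{proposition}\label{prop:split}
Let $\nu=\sum_{i=1}^k\nu_i\delta_{x_i}\in\cN$, with all $\nu_i>0$. Put $T:=\operatorname{diag}(x_1,\dots,x_k)$ and $\psi:=(\sqrt{\nu_1},\dots,\sqrt{\nu_k})$. Then $T\in\cC_1+\dots+\cC_n$.
\end{proposition}

\begin{proposition}\label{prop:real}
Let $\psi$ be any unit vector in $\C^k$, and let $T\in\cC_1+\dots+\cC_n$. Then the distribution of $T$ in $\psi$ belongs to $\overline\cS$ under \emph{(U)}, and to $\cS$ under \emph{(R)}.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Consider the nonempty convex set
\[
\mathcal G:=\big\{(N_1,\dots,N_n,B_1+\dots+B_n)\colon(N_j,B_j)\in\cM_j\text{ for all }j\big\}.
\]
It is closed. Indeed, along a convergent sequence in $\mathcal G$ the matrices $B_j-a_jN_j\succeq0$ have a bounded sum, so that each $B_j$ is bounded; and the sets $\cM_j$ are closed by Lemma~\ref{lem:M}.

Suppose that $(I,\dots,I,T)\notin\mathcal G$. By strict separation, there are Hermitian matrices $\Lambda_1,\dots,\Lambda_n,Y$ with
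\begin{equation}\label{eq:sep}
\sum_j\tr\Lambda_j+\tr YT<\sum_j\ \inf_{(N,B)\in\cM_j}\big(\tr\Lambda_jN+\tr YB\big).
\end{equation}
In particular, each infimum is finite. The set $\cM_j$ is stable under the addition of $(M,xM)$ for $M\succeq0$ and $x\in J_j$. Hence $\Lambda_j+xY\succeq0$ on $J_j$. Since $N\succeq0$ on $\cM_j$, inequality \eqref{eq:sep} survives the replacement of each $\Lambda_j$ by $\Lambda_j+\varepsilon I$ for a small $\varepsilon>0$. So we may assume that $(\Lambda_j,Y)$ is positive on $J_j$.

Write $H_j:=H_{\mu_j}(\Lambda_j,Y)$. The function $u(x):=(\Lambda_j+xY)^{-1}H_j\psi$ is bounded and has $\mu_j$-mean $\psi$. So the pair $\big(\int uu^*\dd\mu_j,\int xuu^*\dd\mu_j\big)$ is in $\cM_j$, and the $j$th infimum in \eqref{eq:sep} is at most
\[
\int u^*(\Lambda_j+xY)u\dd\mu_j=\psi^*H_j\psi.
\]

Next, apply Lemma~\ref{lem:var} with $A=T$, $\Lambda=\sum_j\Lambda_j$, $y=\psi$, and the standard basis of $\C^k$ as $\xi_1,\dots,\xi_k$. It shows that the left-hand side of \eqref{eq:sep} is at least $\psi^*H_\nu(\Lambda,Y)\psi$. Thus \eqref{eq:sep} contradicts \eqref{eq:mink}.

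Therefore $T=\sum_jB_j$ with $(I,B_j)\in\cM_j$. Lemma~\ref{lem:M} gives $\psi^*B_j\psi\ge m_j$. Since $\psi^*T\psi=m_0$, equality holds for each $j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
Write $T=\sum_jB_j$ with $B_j\in\cC_j$, and let $\nu$ be the distribution of $T$.

Assume (U), say with $b_1=b_2=\infty$. The distribution of a Hermitian matrix depends continuously on the matrix. So, by Lemma~\ref{lem:dil}, we may suppose that each $B_j$ has a dilation $\tilde A_j$, acting in a space $\C^k\oplus K_j$. In the space $\C^k\oplus K_1\oplus\dots\oplus K_n$, let $A_j^0$ be $\tilde A_j$ extended by the scalar $a_j$ on the other summands. Since $\C^k\subseteq D[\tilde A_j]$, the set $D[\tilde A_j]\cap K_j$ is dense in $K_j$. Hence the $A_j^0$'s form a realization; call their sum $S_0$.

Let $\Pi_j$ be the orthogonal projection onto $K_j$, and let $\Pi:=\sum_j\Pi_j$. For $R>0$, put
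\begin{equation}\label{eq:large}
A_1:=A_1^0+R(\Pi-\Pi_1),\qquad A_2:=A_2^0+R\,\Pi_1,\qquad A_j:=A_j^0\quad(j\ge3).
\end{equation}
No $A_j$ has been changed on its reducing subspace $\C^k\oplus K_j$, which contains $\psi$. So this is again a realization. Its sum is $S_0+R\Pi$; let $\nu_R$ be the distribution of that sum.

Take any $w>-a_0$. Lemma~\ref{lem:var}, for the $1\times1$ pair $(w,1)$, gives
\[
H_{\nu_R}(w,1)=\min\big\{w\|\xi\|^2+S_0[\xi]+R\|\Pi\xi\|^2\colon\xi\in D[S_0],\ \langle\psi,\xi\rangle=1\big\}\le H_\nu(w,1);
\]
for the inequality, restrict $\xi$ to $\C^k$, where $S_0[\xi]=\xi^*T\xi$. It follows that the minimizers $\xi_R$ are bounded and that $\|\Pi\xi_R\|^2=O(1/R)$. So any sequence $R\to\infty$ has a subsequence along which $\xi_R$ converges in norm to some $\xi\in\C^k$ with $\langle\psi,\xi\rangle=1$. Closed semibounded forms are lower semicontinuous. Hence, along this subsequence,
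\[
\liminf H_{\nu_R}(w,1)\ge w\|\xi\|^2+\xi^*T\xi\ge H_\nu(w,1).
\]
Thus $\int(w+x)^{-1}\dd\nu_R\to\int(w+x)^{-1}\dd\nu$ for all $w>-a_0$, and so $\nu_R\to\nu$ weakly.

Assume now (R). Since $\cC_j$ is convex, we may replace the $B_j$'s by their average within each class of equal marginals. By Lemma~\ref{lem:dil}, each such average has a dilation. Extend these dilations, as above, to a common space $\C^k\oplus K$. If a class has $N\ge2$ members and extended dilation $A$, assign to its members the operators
\[
V_l^*AV_l,\qquad V_l:=I\oplus e^{2\pi il/N}I_K,\qquad l=1,\dots,N.
\]
They have the required distribution, since $V_l\psi=\psi$, and their off-diagonal blocks add up to zero. So $\C^k$ reduces $S$, and $S=T$ on $\C^k$.
\end{proof}

The theorem now follows quickly.

\begin{proof}[Proof of Theorem~\ref{th:1}]
Take a realization, with $S$ having distribution $\nu$. Then $\nu$ is carried by $J_0$ and has mean $S[\psi]=m_0$. Take matrices as in \eqref{eq:mink} and any $y\in\C^k$. Let $q_j$ be the quadratic form of Lemma~\ref{lem:var} for $(A_j,\Lambda_j,Y)$, and let $q$ be the one for $(S,\sum_j\Lambda_j,Y)$. Then $q=\sum_jq_j$ on $D[S]^k$. If $\xi$ is the minimizer for $q$ and $y$, then
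\[
y^*H_\nu\Big(\sum_j\Lambda_j,Y\Big)y=\sum_jq_j(\xi)\ge\sum_jy^*H_{\mu_j}(\Lambda_j,Y)y.
\]
So $\cS\subseteq\cN$, and then $\overline\cS\subseteq\cN$ by Lemma~\ref{lem:N}.

By the same lemma, applied with finite $\sigma$-algebras, the finitely supported members of $\cN$ are dense in $\cN$. Propositions~\ref{prop:split} and~\ref{prop:real} therefore give $\overline\cS=\cN$ under (U) or (R).

It remains to see that $\cS$ is closed when all the $J_j$'s are bounded. Consider the universal unital $C^*$-algebra generated by self-adjoint elements $x_j$ with spectra in $J_j$. The states in which each $x_j$ has distribution $\mu_j$ form a weak$^*$ compact set. By the GNS construction, $\cS$ is a continuous image of that set.
\end{proof}

For equal marginals the matrices can be dispensed with, and the answer does not depend on $n$.

\begin{corollary}\label{cor:equal}
Suppose that $n\ge2$ and all the marginals equal $(\mu,J)$. A probability measure $\eta$ on $J$ is a distribution of $S/n$ (a weak limit of such distributions, if $J$ is unbounded) if and only if it has the same mean as $\mu$ and
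\begin{equation}\label{eq:equal}
\int\frac{\eta(\mathrm dx)}{|x-z|}\le\int\frac{\mu(\mathrm dx)}{|x-z|}\quad\text{for all }z\in\R\setminus J.
\end{equation}
\end{corollary}

Indeed, \eqref{eq:equal} is \eqref{eq:mink} with $k=1$ and equal $\Lambda_j$'s. Conversely, a pair positive on $J$ can be diagonalized by a congruence, so that \eqref{eq:equal} implies $H_\eta\succeq H_\mu$ for all such pairs. Hence
\[
H_\eta\Big(\sum_j\Lambda_j,nY\Big)\succeq H_\mu\Big(\sum_j\Lambda_j,nY\Big)\succeq\sum_jH_\mu(\Lambda_j,Y),
\]
the last step being \eqref{eq:mink} for $A_1=\dots=A_n$.

If each $J_j$ is the convex hull of $\supp\mu_j$, then Theorem~\ref{th:1} remains true when realizations are required to have $\supp\mu_j$ as the spectrum of $A_j$. The only spectral values added in the proof are the finite endpoints of $J_j$, the large number $c$ in Lemma~\ref{lem:dil}, and the large values created in \eqref{eq:large}. The two occurrences of $R$ there may be replaced by different numbers tending to $\infty$, so that all these values can be taken in the supports. The compactness argument applies with $\supp\mu_j$ in place of $J_j$.

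If the state is required to be the normalized trace on a matrix algebra, the description of the possible distributions of $S$ is Horn's problem, solved in \cite{klyachko,KT}. For commuting summands the question is delicate even for uniform marginals \cite{MWW,CK}. I know of no earlier description for general states.

Several ingredients used above are known. The necessity of \eqref{eq:mink} is an instance of the superadditivity of shorted operators \cite{AT}. Lemma~\ref{lem:dil} uses Naimark's dilation, the limit $R\to\infty$ is a case of the monotone convergence of forms \cite{simon}, and the averaging over roots of unity is the usual pinching. For one summand, Proposition~\ref{prop:split} is closely related to Ameur's theorem on Hilbert couples \cite{ameur} and to the equivalence of the Choquet and dilation orders proved by Davidson and Kennedy \cite{DK}. Corollary~\ref{cor:equal} needs no more than that one-summand case. It is for unequal marginals that the matrix inequalities become essential.

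\section{Applications to quantiles}

Kolmogorov asked for the best bounds on the distribution function of a sum, given the distributions of its terms. A convenient partial answer for random variables comes from the \emph{H\"older convolution} of Pinelis \cite{pinelis}. For functions $L_j\colon(0,\infty)\to(-\infty,\infty]$, it is defined by
\[
(L_1\hc\cdots\hc L_n)(t):=\inf\Big\{\sum_j\alpha_jL_j(t/\alpha_j)\colon\alpha_j>0,\ \sum_j\alpha_j=1\Big\}.
\]
Put $\li L(v):=\inf_{t>0}(v+L(t))/t$. This is the largest generalized inverse of the Legendre--Fenchel transform of $L$. It is shown in \cite[Section~1]{pinelis}, extending a lemma of Rio \cite{rio}, that
\begin{equation}\label{eq:add}
\li{(L_1\hc\cdots\hc L_n)}=\li{L_1}+\dots+\li{L_n}
\end{equation}
whenever no $L_j$ is identically $\infty$. If $L_j$ is the cumulant generating function of a random variable $X_j$, this yields \cite[Corollary~2.2]{pinelis}
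\begin{equation}\label{eq:classical}
\P\Big(\sum_jX_j>\sum_j\li{L_j}(u)\Big)\le e^{-u}.
\end{equation}

Inequality \eqref{eq:classical} is false for noncommuting observables (Example~\ref{ex:exp}). However, \eqref{eq:add} can be applied to a different generating function, and then it leads to exact bounds.

Throughout this section assume, after translations, that $m_1=\dots=m_n=0$. For a marginal $(\mu,J)$ with mean $0$ and for $t>0$, put
\[
L_\mu^\pm(t):=1-\Big(\int\frac{\mu(\mathrm dx)}{1\mp tx}\Big)^{-1}=1-H_\mu(1,\mp t)
\]
if $1\mp tx>0$ on $J$, and $L_\mu^\pm(t):=\infty$ otherwise. These functions are nonnegative. Where finite, $L_\mu^+$ is the generating function of the Boolean cumulants of $\mu$ \cite{SW}. For $k=1$, $Y=\mp t$, and $\Lambda_j=\alpha_j$, inequality \eqref{eq:mink} reads
\[
L_\nu^\pm\le L_{\mu_1}^\pm\hc\cdots\hc L_{\mu_n}^\pm,
\]
where $L_\nu^\pm$ is taken relative to $J_0$. So, by \eqref{eq:add}, every $\nu\in\cN$ satisfies
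\begin{equation}\label{eq:U}
\li{(L_\nu^\pm)}(v)\le U^\pm(v):=\sum_{j=1}^n\li{(L_{\mu_j}^\pm)}(v)\quad\text{for all }v>0.
\end{equation}
The function $U^-$ is finite. If some $b_j$ is infinite, then $U^+\equiv\infty$ and the corresponding inequality is trivial.

Fix $p\in(0,1)$, and put
\[
r:=\sqrt{\frac{1-p}p},\qquad\gamma:=r-\frac1r,
\]
\begin{equation}\label{eq:Sigma}
\Sigma(p):=\min\Big\{\inf_\tau\frac{U^+(\tau^2)}{2\tau+\gamma\tau^2},\ \inf_\tau\frac{U^-(\tau^2)}{2\tau-\gamma\tau^2}\Big\}\in[0,\infty),
\end{equation}
where each infimum is over those $\tau>0$ for which its denominator is positive. Below, $\P(S\in\cdot)$ denotes the distribution of $S$ in $\psi$.

\begin{theorem}\label{th:2}
For all marginals with mean $0$, every realization, and every $p\in(0,1)$,
\begin{equation}\label{eq:quant}
\P\big(S>r\,\Sigma(p)\big)\le p\le\P\big(S\ge-\Sigma(p)/r\big).
\end{equation}
Under \emph{(U)} or \emph{(R)} both bounds are exact: $r\,\Sigma(p)$ cannot be replaced by any smaller number, and $-\Sigma(p)/r$ cannot be replaced by any larger number.
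\end{theorem}

The choice $\tau=r$ in the first infimum gives $r\,\Sigma(p)\le p\,U^+(r^2)$. Hence the following counterpart of \eqref{eq:classical} holds for every realization:
\[
\P\Big(S>e^{-u}\sum_j\li{(L_{\mu_j}^+)}(e^u-1)\Big)\le e^{-u}\quad\text{for all }u>0.
\]

Theorem~\ref{th:2} rests on the fact that the scalar inequalities do suffice for two-point distributions. For $c\ge0$, let
\[
\pi_c:=p\,\delta_{cr}+(1-p)\,\delta_{-c/r},\qquad T_c:=\begin{pmatrix}0&c\\c&\gamma c\end{pmatrix}.
\]
Then $\pi_c$ is the distribution of $T_c$ in $\psi:=(1,0)$. The sets $\cC_j$ now refer to this $\psi\in\C^2$.

\begin{proposition}\label{prop:two}
If $\pi_c\in\cN$, then $c\le\Sigma(p)$. Moreover, $T_{\Sigma(p)}\in\cC_1+\dots+\cC_n$. Neither \emph{(U)} nor \emph{(R)} is assumed here.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $\pi_c\in\cN$ and $d:=\gamma c$. Wherever $L_{\pi_c}^\pm(t)$ is finite, it equals $c^2t^2/(1\mp dt)$. The denominator is then positive, since $d$ lies between the atoms of $\pi_c$. So
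\[
\frac{\tau^2+L_{\pi_c}^\pm(t)}t=\frac{\tau^2(1\mp dt)}t+\frac{c^2t}{1\mp dt}\pm d\tau^2\ge c\,(2\tau\pm\gamma\tau^2).
\]
Now \eqref{eq:U} gives $c\le\Sigma(p)$.

For the second claim, consider the planar convex sets
\[
C_j:=\Big\{(c,d)\in\R^2\colon\begin{pmatrix}0&c\\c&d\end{pmatrix}\in\cC_j\Big\},
\]
and let $h_j$ be the support function of $C_j$. We first show that
\begin{equation}\label{eq:supp}
h_j(2\tau,\pm\tau^2)\ge\li{(L_{\mu_j}^\pm)}(\tau^2)\quad\text{for all }\tau>0.
\end{equation}

Drop the index $j$, and take the minus sign. Let $f$ be any real function with
\[
\int f\dd\mu=1,\qquad\int f^2\dd\mu\le1+\tau^2,\qquad\int(x-a)f^2\dd\mu<\infty.
\]
For $u:=(1,(1-f)/\tau)$ one has $\int u\dd\mu=\psi$ and $\int uu^*\dd\mu\preceq I$. Hence $B:=aI+\int(x-a)uu^*\dd\mu$ belongs to $\cC(\mu,J)$. Evaluating the quadratic form of $B$ at $(1,-\tau)$, we see that its entries $c,d$ satisfy
\[
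2\tau c-\tau^2d=-a(1+\tau^2)-\int(x-a)f^2\dd\mu.
\]
Maximize this concave functional over $f$. The function $f=1$ satisfies the quadratic constraint strictly, so Lagrange duality applies. The multiplier $w\ge0$ may be restricted to $w>0$, because increasing it by $\varepsilon$ increases the dual function by at most $\varepsilon\tau^2$. With $z:=w-a$, the supremum therefore equals
\[
\inf_{z>-a}\Big[z(1+\tau^2)-\inf_{\int f\dd\mu=1}\int(z+x)f^2\dd\mu\Big]=\inf_{z>-a}\big[z(1+\tau^2)-H_\mu(z,1)\big].
\]
The substitution $t=1/z$ turns this into $\li{(L_\mu^-)}(\tau^2)$.

For the plus sign and $b<\infty$, use the same argument with $u:=(1,(f-1)/\tau)$, $B:=bI-\int(b-x)uu^*\dd\mu$, and the vector $(1,\tau)$. If $b=\infty$, then $d$ can be increased at will within $C_j$, and so $h_j(2\tau,\tau^2)=\infty$. This proves \eqref{eq:supp}.

The set $C:=C_1+\dots+C_n$ is convex, with support function $h=\sum_jh_j$. It is closed, since each $\cC_j$ is closed and bounded from below by $a_jI$. That lower bound also gives $h(2,-1)\le-2a_0<\infty$. Changing the sign of the second coordinate of $u$ in \eqref{eq:M} shows that $C$ is symmetric under $c\mapsto-c$.

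Suppose that $(\Sigma,\gamma\Sigma)\notin C$, where $\Sigma:=\Sigma(p)$. Then $\Sigma(\alpha+\gamma\beta)>h(\alpha,\beta)$ for some $(\alpha,\beta)\in\R^2$, and by symmetry we may take $\alpha\ge0$. By the subadditivity of $h$, the strict inequality persists if a small positive multiple of $(2,-1)$ is added to $(\alpha,\beta)$. So we may assume that $\alpha>0$ and $\beta\ne0$, and then, by scaling, that $(\alpha,\beta)=(2\tau,\pm\tau^2)$. By \eqref{eq:supp}, $\Sigma(2\tau\pm\gamma\tau^2)>U^\pm(\tau^2)\ge0$. This contradicts \eqref{eq:Sigma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Represent $\nu\in\cS$ as the distribution of a nonincreasing function $X$ on $(0,1)$ with Lebesgue measure. Replace $X$ by its averages over $(0,p)$ and $[p,1)$. The resulting distribution is some $\pi_c$, and $-c/r\le X(p)\le cr$. By Lemma~\ref{lem:N}, $\pi_c\in\cN$, so that $c\le\Sigma(p)$. Since $\P(X>X(p))\le p\le\P(X\ge X(p))$, inequalities \eqref{eq:quant} follow.

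Assume (U) or (R). By Propositions~\ref{prop:two} and~\ref{prop:real}, $\pi_{\Sigma(p)}\in\overline\cS=\cN$. Represent it by a nonincreasing $X$, and average $X$ over $(0,p')$ and $[p',1)$. The resulting distribution $\nu'$ again belongs to $\overline\cS$.

If $x<r\,\Sigma(p)$ and $p'$ is slightly larger than $p$, then $\nu'((x,\infty))>p$. If $x>-\Sigma(p)/r$ and $p'$ is slightly smaller than $p$, then $\nu'((-\infty,x))>1-p$. Both intervals are open, so in each case the same strict inequality holds for some member of $\cS$.
\end{proof}

When the intervals are bounded and (R) fails, the extremal distribution may still occur. If the relevant infima are attained, this is decided by a polygon inequality. Let $\sigma_j$ denote the standard deviation of $\mu_j$.

\begin{proposition}\label{prop:polygon}
Let all the $J_j$'s be bounded. Suppose that, for one of the two signs and some positive $\tau,t_1,\dots,t_n$,
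\begin{equation}\label{eq:attained}
\Sigma(p)\,(2\tau\pm\gamma\tau^2)=\sum_j\frac{\tau^2+L_{\mu_j}^\pm(t_j)}{t_j}.
\end{equation}
Put $c_j:=L_{\mu_j}^\pm(t_j)/(\tau t_j)$. Then $c_j\le\sigma_j$, and $\pi_{\Sigma(p)}\in\cS$ if and only if the numbers $\rho_j:=(\sigma_j^2-c_j^2)^{1/2}$ satisfy $2\max_j\rho_j\le\sum_j\rho_j$.
\end{proposition}

The proof is deferred to the end of Appendix~\ref{appendix}.

\begin{example}\label{ex:exp}
Assume (U), and let each $\mu_j$ have $\sigma_j>0$ and a finite third moment $\kappa_j$. Put $\sigma:=\sum_j\sigma_j$. One has $L_{\mu_j}^-(t)\sim\sigma_j^2t^2$ as $t\downarrow0$. Taking $t=\tau/\sigma_j$ and letting $\tau\downarrow0$, we get $\Sigma(p)\le\sigma$.

In the other direction, $u(x)=(1,x/\sigma_j)$ shows that $(\sigma_j,\kappa_j/\sigma_j^2)\in C_j$, and the second coordinate can be increased if $b_j=\infty$. So Propositions~\ref{prop:real} and~\ref{prop:two} give
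\[
\Sigma(p)=\sigma\quad\text{whenever}\quad\gamma\sigma\ge\sum_j\kappa_j/\sigma_j^2.
\]
Thus Cantelli's inequality is exact for all small $p$, however light the tails of the $\mu_j$'s are.

For instance, for two nonnegative observables with the standard exponential distribution,
\[
\sup\P(A_1+A_2\ge2+s)=\frac4{4+s^2}\quad\text{for all }s>2+2\sqrt2.
\]
For commuting ones, \eqref{eq:classical} bounds the same probability by $(1+s/2)e^{-s/2}$.
\end{example}

\begin{example}
Let $\mu_j$ be the semicircle distribution on $J_j=[-R_j,R_j]$, and put $R:=\sum_jR_j$. For $0<t<1/R_j$ and $v>0$,
\[
L_{\mu_j}^\pm(t)=\tfrac12\Big(1-\sqrt{1-R_j^2t^2}\Big),\qquad U^\pm(v)=R\sqrt{v(1+v)}.
\]
Hence $\Sigma(p)=R/\sqrt{4+\gamma^2}=R\sqrt{p(1-p)}$, and Theorem~\ref{th:2} gives
\[
\P(S\ge xR)\le1-x\quad\text{for }0<x<1.
\]
For $p\ne\frac12$, condition \eqref{eq:attained} holds with $\tau=|\gamma|/2$ and with $t_j$ proportional to $1/R_j$. Then $\rho_j$ is proportional to $R_j$. So the bound $1-x$ is exact whenever $2\max_jR_j\le R$ (for $x=\frac12$, by monotonicity). For commuting summands the probability is $O((1-x)^{3/2})$ as $x\uparrow1$.
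\end{example}

For two random variables, Kolmogorov's problem was solved by Makarov \cite{makarov} and R\"uschendorf \cite{rusch}; see \cite{ZR} for a recent account. For three or more, explicit exact bounds are available under additional assumptions, such as monotonicity of the densities; see \cite{BLLW} and the references there. Even deciding whether a sum with given discrete marginals can be constant is NP-hard \cite{haus}. By contrast, under (U) the noncommutative problem is solved by the single formula \eqref{eq:Sigma}, for every $n\ge2$ and all distributions with finite means.

\appendix
\section{Auxiliary results and complements}\label{appendix}

The first lemma identifies $H_\mu$ as a constrained minimum.

\begin{lemma}\label{lem:var}
Let $(\mu,J)$ be a marginal, and let a self-adjoint operator $A$ have its spectrum in $J$ and distribution $\mu$ in $\psi$. Let a $k\times k$ pair $(\Lambda,Y)$ be positive on $J$, and write $H:=H_\mu(\Lambda,Y)$. For $\xi=(\xi_1,\dots,\xi_k)\in D[A]^k$, put
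\[
q(\xi):=\sum_{i,l}\big(\Lambda_{il}\langle\xi_i,\xi_l\rangle+Y_{il}A[\xi_i,\xi_l]\big).
\]
Then, for each $y\in\C^k$,
\[
\min\{q(\xi)\colon\langle\psi,\xi_i\rangle=y_i\text{ for all }i\}=y^*Hy.
\]
The only minimizer is given by $\xi_i^0:=u_i(A)\psi$, where $u(x):=(\Lambda+xY)^{-1}Hy$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The function $u$ is bounded and $\psi\in D[A]$, so that $\xi^0\in D[A]^k$. Also, $\langle\psi,\xi_i^0\rangle=\int u_i\dd\mu=y_i$. Let $q(\cdot,\cdot)$ be the sesquilinear form of $q$. The function $(\Lambda+xY)u(x)=Hy$ is constant. So, by the spectral theorem, every $\xi$ satisfying the constraints has
\[
q(\xi,\xi^0)=\sum_i\langle\xi_i,\psi\rangle(Hy)_i=y^*Hy.
\]
Hence $q(\xi)=y^*Hy+q(\xi-\xi^0)$. By the spectral theorem again, $q$ is positive definite.
\end{proof}

\begin{lemma}\label{lem:M}
The sets $\cM(\mu,J)$ and $\cC(\mu,J)$ are nonempty, convex, and closed. If \eqref{eq:M} holds, then $N\succeq\int uu^*\dd\mu$ and $B\succeq aN$. If also $N=I$, then $\psi^*u=1$ almost everywhere and $\psi^*B\psi\ge m$.
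\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:M}]
The constant function $u=\psi$ shows that $mI\in\cC(\mu,J)$. The inequality for $B$ comes from $\ell_0$. The one for $N$ holds because $1$ is a nonnegative linear combination of $\ell_0$ and $\ell_1$.

For $y\in\C^k$, the functionals $u\mapsto\int\ell_i|y^*u|^2\dd\mu$ on $L^2$ are convex and, by Fatou's lemma, lower semicontinuous. So they are weakly lower semicontinuous. Their convexity gives that of $\cM(\mu,J)$. Along a convergent sequence in $\cM(\mu,J)$ the corresponding functions $u$ are bounded in $L^2$, and passing to a weakly convergent subsequence proves closedness. Both properties are inherited by $\cC(\mu,J)$.

If $N=I$, then $\int|\psi^*u|^2\dd\mu\le1=\int\psi^*u\dd\mu$, which forces $\psi^*u=1$ almost everywhere. The inequality for $\ell_0$ in \eqref{eq:M} then yields $m-a\le\psi^*B\psi-a$.
\end{proof}

By a \emph{dilation} of a Hermitian $k\times k$ matrix $B$ we mean a self-adjoint operator $\tilde A$ in a space $\C^k\oplus K$ that has its spectrum in $J$, has distribution $\mu$ in $\psi$, and satisfies $\C^k\subseteq D[\tilde A]$ and $\tilde A[y]=y^*By$ for all $y\in\C^k$.

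\begin{lemma}\label{lem:dil}
Let $B\in\cC(\mu,J)$. If $b<\infty$, then $B$ has a dilation. If $b=\infty$, then $B$ is a limit of matrices that have dilations.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dil}]
Suppose first that $\psi^*u=1$ almost everywhere and
\begin{equation}\label{eq:povm}
I=\int uu^*\dd\mu+M+M',\qquad B=\int xuu^*\dd\mu+aM+cM'
\end{equation}
for some $M,M'\succeq0$ and $c\in J$. Then $y\mapsto(u^*y,\,M^{1/2}y,\,M'^{1/2}y)$ embeds $\C^k$ isometrically in $L^2(\mu)\oplus\C^k\oplus\C^k$ and sends $\psi$ to $(1,0,0)$. The direct sum of multiplication by $x$ and the scalars $a$ and $c$ is a dilation of $B$.

Now take $u$ from \eqref{eq:M}, with $N=I$. If $b<\infty$, then \eqref{eq:povm} holds with $c=b$ and
\[
M:=\frac{\ell_1(I,B)-\int\ell_1uu^*\dd\mu}{b-a},\qquad
M':=\frac{\ell_0(I,B)-\int\ell_0uu^*\dd\mu}{b-a}.
\]

Let $b=\infty$. The matrix $P:=B-aI-\int(x-a)uu^*\dd\mu\succeq0$ has $\psi^*P\psi=0$, so that $P\psi=0$. For $\varepsilon\in(0,1)$, put $u_\varepsilon:=\psi+(1-\varepsilon)(u-\psi)$. Since $\int(u-\psi)(u-\psi)^*\dd\mu\preceq I-\psi\psi^*$, we have
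\[
I-\int u_\varepsilon u_\varepsilon^*\dd\mu\succeq\varepsilon(I-\psi\psi^*)\succeq M':=\frac P{c-a}
\]
for all large $c$. Put $M:=I-\int u_\varepsilon u_\varepsilon^*\dd\mu-M'$. Then \eqref{eq:povm} holds with $u$ replaced by $u_\varepsilon$ and $B$ replaced by $aI+\int(x-a)u_\varepsilon u_\varepsilon^*\dd\mu+P$. The latter matrix tends to $B$ as $\varepsilon\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:N}
The set $\cN$ is weakly closed. If the distribution of a random variable $X$ belongs to $\cN$, then so does that of any conditional expectation of $X$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:N}]
Let $\nu$ be a weak limit of members of $\cN$. It satisfies \eqref{eq:mink}, because the integrands there are bounded and continuous. Since $J_0$ is bounded from below, the mean $m'$ of $\nu$ is at most $m_0$. By dominated convergence,
\[
H_{\mu_j}(w,1)-w=\int\frac{wx}{w+x}\dd\mu_j\Big/\int\frac w{w+x}\dd\mu_j\longrightarrow m_j\quad\text{as }w\to\infty.
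\]
So Jensen's inequality and \eqref{eq:mink} give $m'\ge H_\nu(nw,1)-nw\ge m_0+o(1)$. Thus $m'=m_0$.

For a pair $(\Lambda,Y)$ positive on $J_0$, the function
\[
x\mapsto y^*(\Lambda+xY)^{-1}y=\sup_{z\in\C^k}\big[2\operatorname{Re}y^*z-z^*(\Lambda+xY)z\big]
\]
is convex on $J_0$. Hence taking a conditional expectation can only increase $H_\nu(\Lambda,Y)$, while the mean is preserved.
\end{proof}

The next proposition shows that the matrices in Theorem~\ref{th:1} cannot be replaced by numbers.

\begin{proposition}\label{prop:scalar}
Let $n=2$, $J_1=J_2=[0,\infty)$, and
\[
\mu_1=\tfrac12\delta_0+\tfrac12\delta_2,\qquad\mu_2=\tfrac15\delta_0+\tfrac45\delta_5,\qquad\nu=\tfrac9{50}\delta_0+\tfrac{16}{25}\delta_5+\tfrac9{50}\delta_{10}.
\]
Then $\nu$ has mean $m_0=5$ and satisfies \eqref{eq:mink} for $k=1$, but $\nu\notin\cN$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
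For $k=1$ it is enough to consider $Y=1$ and $\Lambda_j=w_j>0$. With $w:=w_1+w_2$, inequality \eqref{eq:mink} becomes
\[
\frac{9(w+5)}{(w+1)(w+9)}\le\frac1{1+w_1}+\frac4{1+w_2}.
\]
By the Cauchy--Schwarz inequality, the right-hand side is at least $9/(w+2)$, which suffices for $w\ge\frac13$. For a fixed $w\le1$, the right-hand side increases with $w_1$. So it is at least $(w+5)/(w+1)$, which again suffices.

Suppose that $\nu\in\cN$, and write $T=B_1+B_2$ as in Proposition~\ref{prop:split}. Let $u_1,u_2$ be the corresponding functions in \eqref{eq:M}, and put $\beta_1:=u_1(2)$ and $\beta_2:=2u_2(5)$. Then $B_j\succeq\beta_j\beta_j^*$. By Lemma~\ref{lem:M},
\[
\beta_1=\psi+e_1,\qquad\beta_2=2\psi+e_2,\qquad e_j\perp\psi,\qquad\|e_j\|\le1.
\]
The matrix $B_j-\beta_j\beta_j^*\succeq0$ has zero quadratic form at $\psi$, and so it annihilates $\psi$. Therefore $T\psi=5\psi+e_1+2e_2$. The variance of $\nu$ is $9$, which forces $e_1=e_2$ and hence $\psi=\beta_2-\beta_1$. Every vector in the kernel of $T$ is orthogonal to $\beta_1$ and $\beta_2$, and thus to $\psi$. This contradicts $\nu(\{0\})>0$.
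\end{proof}

Here is what happens when the spectra are left unrestricted.

\begin{proposition}\label{prop:free}
Let $n\ge2$, and let $\mu_1,\dots,\mu_n$ be compactly supported, with mean $0$ and standard deviations $\sigma_j>0$. Consider the sums of arbitrary bounded self-adjoint operators with these distributions in a common unit vector. The weak limits of the distributions of such sums are exactly the distributions with mean $0$ and standard deviation at most $\sigma:=\sum_j\sigma_j$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Necessity follows from $\|S\psi\|\le\sigma$ and uniform integrability. For sufficiency, it is enough to treat the distribution in $\psi\in\C^k$ of a Hermitian matrix $T$ with $\psi^*T\psi=0$ and $\|T\psi\|<\sigma$.

Put $B_j:=(\sigma_j/\sigma)T$ and $u(x):=\psi+xB_j\psi/\sigma_j^2$. The matrices $I-\int uu^*\dd\mu_j$ and $B_j-\int xuu^*\dd\mu_j$ both annihilate $\psi$, and the first is positive definite on $\psi^\perp$. Hence $B_j\in\cC(\mu_j,[a,\infty))$ if $-a$ is large enough. Now apply Proposition~\ref{prop:real}. The operators constructed in its proof are bounded when the $\mu_j$'s have compact supports.
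\end{proof}

One proof remains to be given.

\begin{proof}[Proof of Proposition~\ref{prop:polygon}]
Take the plus sign; the other case follows by reflection. Write $\Sigma:=\Sigma(p)$ and $\lambda_j:=L_{\mu_j}^+(t_j)$. By \eqref{eq:attained}, $\Sigma>0$. Put $e:=(0,1)$ and $\xi:=\psi+\tau e$.

Suppose that $\tilde A_1,\dots,\tilde A_n$ are dilations, for the respective marginals, of matrices whose sum is $T_\Sigma$. Such dilations exist by Proposition~\ref{prop:two} and Lemma~\ref{lem:dil}. Lemma~\ref{lem:var}, for the pair $(1,-t_j)$, gives $\tilde A_j[\xi]\le(\tau^2+\lambda_j)/t_j$. By \eqref{eq:attained}, the two sides have equal sums over $j$. So equality holds for each $j$, and the uniqueness of the minimizer yields
\[
(1-t_j\tilde A_j)\xi=(1-\lambda_j)\psi.
\]
Hence $\tilde A_j\xi\in\C^2$. Taking the inner product with $\psi$ gives $\langle\psi,\tilde A_je\rangle=c_j$. Therefore $\tilde A_j\psi=c_je+\zeta_j$, where $\zeta_j\perp\C^2$ and $\|\zeta_j\|^2=\sigma_j^2-c_j^2$. In particular, $c_j\le\sigma_j$.

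If the polygon inequality holds, embed the spaces $K_j$ isometrically in one space $K$ in such a way that $\sum_j\zeta_j=0$. Extend each $\tilde A_j$ to $\C^2\oplus K$ by the scalar $a_j$. The sum $S$ maps both $\psi$ and $\xi$ into $\C^2$. So $\C^2$ reduces $S$, and $S$ has distribution $\pi_\Sigma$.

Conversely, take a realization in which $S$ has distribution $\pi_\Sigma$. The orthonormal vectors $\psi$ and $e:=S\psi/\Sigma$ span an invariant subspace of $S$, on which $S$ has the matrix $T_\Sigma$. So the $A_j$'s are themselves dilations of the kind considered above. Since $S\psi$ lies in that subspace, $\sum_j\zeta_j=0$, and the polygon inequality follows.
\end{proof}

\end{document}
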